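\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{An elementary proof that the entanglement-assisted capacity is a strong converse bound for identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identification code lets a receiver test whether a message of his choice was sent, and its size can be doubly exponential in the blocklength. Singh recently proved that, for every finite-dimensional quantum channel, the entanglement-assisted transmission capacity $C_E$ is a strong converse bound on the rate of such codes. That proof relies on Sudakov's inequality and on the asymptotic equipartition property of the channel max-information, which is a form of the quantum reverse Shannon theorem.

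We give a short proof that needs neither. Differentiating a slightly perturbed mutual information at its maximum gives an operator inequality that passes to tensor powers and shows which blocks of the Stinespring isometry can be deleted. Once they are deleted, we count the decoding tests by placing disjoint translates of a single set in Gaussian space. Beyond the entropic formula for $C_E$, only textbook facts are assumed. The proof also shows that, at rates above $C_E$, the sum of the two error probabilities is at least $1-e^{-\Omega(n)}$ at blocklength $n$.
\end{abstract}

\tableofcontents

\section{Introduction}

How many messages a noisy channel can carry depends on what the receiver has to do with them. If he must recover the message, then $n$ uses of the channel carry about $e^{nC}$ messages, where $C$ is the transmission capacity. Ahlswede and Dueck \cite{AD} discovered that if he only has to confirm or reject one candidate, unknown to the sender, this number rises to about $\exp(e^{nC_{\ID}})$. For classical channels the identification capacity $C_{\ID}$ equals $C$. Han and Verd\'u \cite{HV} proved the strong converse: no higher rate is possible for any fixed pair of error probabilities whose sum is less than one.

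The quantum problem was first studied by L\"ober \cite{Loeber}, and Ahlswede and Winter \cite{AW} settled it for channels with classical input. With quantum inputs the two capacities can differ. A noiseless qudit has $C_{\ID}=2\log d$ \cite{Winter04}, which is its entanglement-assisted transmission capacity $C_E$. More generally, the codes of Hayden and Winter \cite{HW,Winter13} attain the rate $C_E$ when the noise is low enough. Upper bounds were obtained by soft covering \cite{APW}, by covering ellipsoids \cite{YBD}, and by Gaussian mean widths \cite{SinghWidth}. Singh \cite[Theorem 3.3]{Singh} then proved that
\begin{equation}\label{eq:intro}
  C_{\ID}(\cN)\le C_E(\cN)
\end{equation}
holds, as a strong converse, for every finite-dimensional quantum channel $\cN$.

To our knowledge, this is the only proof of \eqref{eq:intro} so far. It imports two substantial results. One is the converse of \cite{SinghWidth}, which is built on Sudakov's inequality. The other is the asymptotic equipartition property (AEP) of the smooth channel max-information \cite[Theorem 8]{FWTB}, which is equivalent to the quantum reverse Shannon theorem with no-signalling assistance. The quantity $C_E$ enters only through this AEP.

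\subsection{Our contribution}

We prove \eqref{eq:intro} directly, without either of these results (Theorem~\ref{thm:main}).
\begin{itemize}
\item The statement is obtained in full: it covers all finite-dimensional channels, all encoding states and decoding tests, and all errors with $\lambda_1+\lambda_2<1$. The only coding theorem we use is the entropic formula for $C_E$.
\item The same argument allows $1-\lambda_1-\lambda_2$ to be as small as $e^{-\gamma n}$, where $\gamma>0$ depends on the channel and on the rate $R>C_E$ to be excluded. For classical channels, an exponential strong converse of this kind is due to Oohama \cite{Oohama}.
\end{itemize}

\subsection{Proof techniques}

As in \cite{Singh}, we first approximate the channel and then count with Gaussians. Let $V$ be a Stinespring isometry of $\cN$, and let $R>C_E(\cN)$. There are three steps.
\begin{enumerate}
\item \emph{Differentiate} (Lemma~\ref{lem:letter}). The first-order condition at a maximum of the slightly perturbed mutual information gives an input state $\rho$, with output $\sigma$ and environment state $\tau$, such that
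\begin{equation}\label{eq:intro-letter}
  V^\dagger(\sigma^{-t}\otimes\tau^{t})V\le e^{tR}\rho^{t}\qquad\text{for some }t>0 .
\end{equation}
The $n$th tensor power of this operator inequality controls all inputs to $\cN^{\otimes n}$ at once, including the entangled ones. This is the main point of the proof.

\item \emph{Truncate} (Lemma~\ref{lem:truncate}). We cut $V^{\otimes n}$ into blocks according to the eigenvalues $x,s,z$ of $\rho^{\otimes n},\sigma^{\otimes n},\tau^{\otimes n}$, and delete the blocks on which $z/(xs)$ is much larger than $e^{nR}$. By \eqref{eq:intro-letter}, the deleted part has exponentially small norm.

\item \emph{Count} (Lemma~\ref{lem:count}). We count the decoding tests instead of the output states. The tests lie in a Euclidean unit ball, and their pull-backs to the input are far apart in operator norm. They therefore give disjoint translates of one symmetric set, and the Gaussian measures of these translates sum to at most one.
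\end{enumerate}
The translation argument in the last step is Talagrand's proof \cite[Section 3.3]{LT} of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite{PTJ}. The Euclidean norm and the variance estimate used there are adapted from \cite[Lemma 3.2]{Singh}, and the idea of applying Gaussian matrix series to identification comes from \cite{SinghWidth}. Antecedents of the first two steps are described in Section~\ref{sec:comparison}.

\subsection{Outline}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes the definitions and recalls some standard facts.
\item Section~\ref{sec:main} gives the proof and compares it with earlier arguments.
\item Section~\ref{sec:discussion} contains closing remarks.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional. We write $d_A=\dim A$, and $\cL(A)$ for the linear operators on $A$. The operator norm is $\norm{\cdot}$, the Euclidean norm is $|\cdot|$, and $\re M:=(M+M^\dagger)/2$. A \emph{test} is an operator $D$ with $0\le D\le\iden$. Logarithms are natural, so rates are in nats.

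A channel $\cN:\cL(A)\to\cL(B)$ has a Stinespring isometry $V:A\to B\otimes E$, which also defines its complement:
\begin{equation}
  \cN(X)=\Tr_E(VXV^\dagger),\qquad \cN^c(X)=\Tr_B(VXV^\dagger).
\end{equation}
We shrink $B$ and $E$ to the supports of $\cN(\iden)$ and $\cN^c(\iden)$. Compressing the receiver's tests accordingly changes no probability. Both $\cN$ and $\cN^c$ then map full-rank states to full-rank states.

Given a full-rank state $\sigma=\sum_b s_b\ket b\bra b$ on $B$, with a fixed orthonormal eigenbasis, we write any operator $W:A\to B\otimes E$ as $W=\sum_b\ket b\otimes W_b$. The \emph{slices} $W_b:A\to E$ satisfy
\begin{equation}\label{eq:slices}
  W^\dagger(D\otimes Y)W=\sum_{a,b}\bra aD\ket b\,W_a^\dagger YW_b,
  \qquad
  \Tr_B(WXW^\dagger)=\sum_bW_bXW_b^\dagger .
\end{equation}

\subsection{Identification}

\begin{definition}
Let $\lambda_1,\lambda_2\in[0,1)$. An $(n,N,\lambda_1,\lambda_2)$ \emph{identification code} for $\cN$ consists of states $\omega_1,\dots,\omega_N$ on $A^{\otimes n}$ and tests $D_1,\dots,D_N$ on $B^{\otimes n}$ such that, for all $i$ and all $j\ne i$,
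\begin{equation}\label{eq:code}
  \Tr\bigl[\cN^{\otimes n}(\omega_i)D_i\bigr]\ge1-\lambda_1,
  \qquad
  \Tr\bigl[\cN^{\otimes n}(\omega_i)D_j\bigr]\le\lambda_2 .
\end{equation}
For $\lambda_1+\lambda_2<1$, let $N_{(n,\lambda_1,\lambda_2)}(\cN)$ be the largest size $N$ of such a code, and set
\begin{equation}
  C_{\ID}(\cN):=\inf_{\substack{\lambda_1,\lambda_2>0\\ \lambda_1+\lambda_2<1}}\ \liminf_{n\to\infty}\frac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\cN).
\end{equation}
\end{definition}

\subsection{Entanglement-assisted capacity}

Let $S(\rho)=-\Tr\rho\log\rho$. Bennett, Shor, Smolin and Thapliyal \cite{BSST} showed that
\begin{equation}\label{eq:CE}
  C_E(\cN)=\max_\rho I(\rho),\qquad I(\rho):=S(\rho)+S(\cN(\rho))-S(\cN^c(\rho)),
\end{equation}
where $\rho$ ranges over the states on $A$. The reader may take \eqref{eq:CE} as the definition of $C_E$. We also need the usual bounds on the entropy of a mixture of two states \cite[Section 11.3]{NC}:
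\begin{equation}\label{eq:mix}
  0\le S\bigl((1-p)\alpha+p\beta\bigr)-(1-p)S(\alpha)-pS(\beta)\le h(p),\qquad 0\le p\le1 .
\end{equation}
Here $h$ is the binary entropy, and the upper bound is attained when $\alpha$ and $\beta$ have orthogonal supports.

\subsection{Gaussian matrix series}

The following tail bound is standard; see \cite{Oliveira} and \cite[Theorem 4.1]{Tropp12}. For completeness we include the known proof by integration by parts (see, e.g., \cite{Tropp18}).

\begin{lemma}\label{lem:series}
Let $H_k$ be finitely many Hermitian $d\times d$ matrices with $\sum_kH_k^2\le v\iden$, where $v>0$. Let $X=\sum_kg_kH_k$ with independent standard real Gaussians $g_k$. Then $\Pr(\norm X\ge r)\le2d\,e^{-r^2/(2v)}$ for all $r>0$.
\end{lemma}

\begin{proof}
For even $q\ge0$, Gaussian integration by parts gives
\[
  \E\Tr X^{q+2}=\sum_k\sum_{j=0}^q\E\Tr(H_kX^jH_kX^{q-j})
  \le(q+1)\sum_k\E\Tr(H_k^2X^q)\le(q+1)v\,\E\Tr X^q .
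\]
For the first inequality, expand in an eigenbasis of $X$ and use $x^jy^{q-j}+x^{q-j}y^j\le x^q+y^q$. Thus $\E\Tr X^q$ is at most $d$ times the $q$th moment of a centred Gaussian of variance $v$, and so $\E\Tr\cosh(\theta X)\le d\,e^{\theta^2v/2}$. Now apply Markov's inequality with $\theta=r/v$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The entanglement-assisted capacity converse}

We begin with a single use of the channel. This is the only place where \eqref{eq:CE} is needed.

\begin{lemma}[Single-letter inequality]\label{lem:letter}
For every $R>C_E(\cN)$, there are a full-rank state $\rho$ and a number $t>0$ such that $\sigma:=\cN(\rho)$ and $\tau:=\cN^c(\rho)$ satisfy
\begin{equation}\label{eq:letter}
  V^\dagger(\sigma^{-t}\otimes\tau^t)V\le e^{tR}\rho^t .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $C_E(\cN)+\delta\log d_A<R$. Let the state $\rho$ maximize the continuous function $f:=I+\delta S$, so that $f(\rho)<R$.

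The term $\delta S$ forces $\rho$ to have full rank. Indeed, if $\psi$ were a pure state in its kernel, then \eqref{eq:mix}, applied to each of the three entropies in $f$, would give
\[
  f\bigl((1-p)\rho+p\psi\bigr)\ge(1-p)f(\rho)+pf(\psi)+(1+\delta)h(p)-h(p).
\]
This exceeds $f(\rho)$ for small $p>0$, because $h(p)/p\to\infty$.

Hence $\rho,\sigma,\tau$ have full rank and $f$ is differentiable at $\rho$. Its derivative in a traceless Hermitian direction $X$ is $\Tr(X\Gamma)$, where
\[
  \Gamma:=V^\dagger(\iden\otimes\log\tau-\log\sigma\otimes\iden)V-(1+\delta)\log\rho .
\]
All these derivatives vanish, so $\Gamma$ is a multiple of $\iden$. The multiple is $\Tr(\rho\Gamma)=f(\rho)$. Now let $F(t)$ be the right side of \eqref{eq:letter} minus the left side. Then $F(0)=0$, and
\[
  F'(0)=R\iden-\Gamma-\delta\log\rho\ge\bigl(R-f(\rho)\bigr)\iden
\]
is positive definite. Therefore $F(t)\ge0$ for small $t>0$.
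\end{proof}

The next two lemmas concern arbitrary spaces $A,B,E$, and will be applied to tensor powers.

\begin{lemma}[Truncation]\label{lem:truncate}
Let $V:A\to B\otimes E$ be an isometry. Let $\rho$, $\sigma=\sum_bs_b\ket b\bra b$ and $\tau=\Tr_B(V\rho V^\dagger)$ be full-rank states on $A$, $B$ and $E$ such that, for some $t,\kappa>0$,
\begin{equation}\label{eq:hyp}
  V^\dagger(\sigma^{-t}\otimes\tau^t)V\le\kappa^t\rho^t .
\end{equation}
Suppose there are at most $\ell$ distinct pairs $(x,z)$ with $x$ an eigenvalue of $\rho$ and $z$ an eigenvalue of $\tau$. Then for every $K>0$ there is an operator $W:A\to B\otimes E$ with
\begin{equation}\label{eq:truncate}
  \norm{V-W}\le\ell\,(\kappa/K)^{t/2},
  \qquad
  \sum_b\frac{W_bW_b^\dagger}{s_b}\le\ell K\,\iden_E .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=\sum_xxP_x$ and $\tau=\sum_zzQ_z$ be the spectral decompositions. Define $W$ by its slices:
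\begin{equation}\label{eq:W}
  W_b:=\sum_{(x,z):\ z\le Kxs_b}Q_zV_bP_x .
\end{equation}
Then $V-W$ is the sum of the at most $\ell$ operators $U_{xz}:=\sum_{b:\,z>Kxs_b}\ket b\otimes Q_zV_bP_x$. In each deleted term we have $Q_z\le z^{-t}\tau^t\le(Kxs_b)^{-t}\tau^t$. So \eqref{eq:slices} and \eqref{eq:hyp} give
\[
  U_{xz}^\dagger U_{xz}=\sum_{b:\,z>Kxs_b}P_xV_b^\dagger Q_zV_bP_x
  \le(Kx)^{-t}P_xV^\dagger(\sigma^{-t}\otimes\tau^t)VP_x\le(\kappa/K)^tP_x ,
\]
and the first bound follows from the triangle inequality.

In each retained term we have $1/s_b\le Kx/z$. By Cauchy--Schwarz, a sum of at most $\ell$ operators satisfies $(\sum_kX_k)(\sum_kX_k)^\dagger\le\ell\sum_kX_kX_k^\dagger$. Since $\sum_{b,x}xV_bP_xV_b^\dagger=\tau$, we obtain
\[
  \sum_b\frac{W_bW_b^\dagger}{s_b}\le\ell K\sum_{b,x,z}\frac xz\,Q_zV_bP_xV_b^\dagger Q_z
  =\ell K\sum_z\frac{Q_z\tau Q_z}{z}=\ell K\,\iden_E .\qedhere
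\]
\end{proof}

The second bound in \eqref{eq:truncate} limits the number of tests that $W$ can keep apart.

\begin{lemma}[Counting tests]\label{lem:count}
Let $c,\eta>0$, and let $\sigma=\sum_bs_b\ket b\bra b$ be a full-rank state on $B$. Let $W:A\to B\otimes E$ satisfy $\norm W\le2$ and $\sum_bW_bW_b^\dagger/s_b\le c\iden_E$. If $D_1,\dots,D_N$ are tests on $B$ with
\begin{equation}\label{eq:sep}
  \bigl\|W^\dagger\bigl((D_i-D_j)\otimes\iden\bigr)W\bigr\|\ge\eta\qquad\text{for all }i\ne j,
\end{equation}
then $\log(N/2)\le32\,c\,\eta^{-2}\log(4d_A)$.
\end{lemma}

\begin{proof}
Put $w_{ab}:=\sqrt{(s_a+s_b)/2}$ and $M_{ab}:=W_a^\dagger W_b/w_{ab}$. Regard complex arrays $u=(u_{ab})$ as points of $\mathbb R^{2d_B^2}$. Define a real-linear map $L$ and points $u^1,\dots,u^N$ by
\[
  L(u):=\re\sum_{a,b}u_{ab}M_{ab},\qquad u^i_{ab}:=w_{ab}\bra aD_i\ket b .
\]
Then $|u^i|^2=\Tr(\sigma D_i^2)\le1$, and $L(u^i)=W^\dagger(D_i\otimes\iden)W$ by \eqref{eq:slices}.

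In real coordinates, the coefficients of $L$ are the Hermitian matrices $\re M_{ab}$ and $\re(\mathrm iM_{ab})$. We have $(\re M)^2+(\re(\mathrm iM))^2=(MM^\dagger+M^\dagger M)/2$ and $M_{ab}^\dagger=M_{ba}$. The squares of the coefficients therefore sum to
\begin{equation}\label{eq:variance}
  \sum_{a,b}M_{ab}M_{ab}^\dagger
  \le2\sum_aW_a^\dagger\Bigl(\sum_b\frac{W_bW_b^\dagger}{s_b}\Bigr)W_a
  \le2c\,W^\dagger W\le8c\,\iden_A .
\end{equation}
Let $\mu$ be the standard Gaussian measure on $\mathbb R^{2d_B^2}$, and let $r:=\sqrt{16c\log(4d_A)}$. By Lemma~\ref{lem:series}, the set $T:=\{u:\norm{L(u)}<r\}$ has $\mu(T)\ge1/2$. Since $T=-T$, every translate satisfies
\[
  \mu(T+y)=e^{-|y|^2/2}\int_T\cosh\langle u,y\rangle\,d\mu(u)\ge\tfrac12e^{-|y|^2/2}.
\]
Take $y^i:=(2r/\eta)u^i$. By \eqref{eq:sep}, $\norm{L(y^i)-L(y^j)}\ge2r$ for $i\ne j$, so the $N$ sets $T+y^i$ are disjoint. Adding their measures gives $1\ge(N/2)\,e^{-2r^2/\eta^2}$, which is the claim.
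\end{proof}

It remains to combine the three lemmas.

\begin{theorem}[Strong converse]\label{thm:main}
Let $\cN:\cL(A)\to\cL(B)$ be a finite-dimensional quantum channel, and let $R>C_E(\cN)$. There are $\gamma>0$ and $n_0$, depending only on $\cN$ and $R$, such that every $(n,N,\lambda_1,\lambda_2)$ identification code with $n\ge n_0$ and $\lambda_1+\lambda_2\le1-e^{-\gamma n}$ satisfies $\log N\le e^{nR}$. In particular, for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\begin{equation}\label{eq:main}
  C_{\ID}(\cN)\le\limsup_{n\to\infty}\frac1n\log\log N_{(n,\lambda_1,\lambda_2)}(\cN)\le C_E(\cN).
\end{equation}
\end{theorem}

\begin{proof}
Let $\eps:=(R-C_E(\cN))/3$. Take $\rho,\sigma,\tau,t$ from Lemma~\ref{lem:letter} at the rate $R-2\eps$, and set $\gamma:=\eps\min\{t,1\}/3$.

If $0\le X\le Y$, then $X^{\otimes n}\le Y^{\otimes n}$, as one sees by replacing one factor at a time. Hence $V_n:=V^{\otimes n}$ and the states $\rho^{\otimes n},\sigma^{\otimes n},\tau^{\otimes n}$ satisfy \eqref{eq:hyp} with $\kappa=e^{n(R-2\eps)}$. The $n$th tensor power of a state in dimension $d$ has at most $(n+1)^d$ distinct eigenvalues, so we may take $\ell=(n+1)^{d_A+d_E}$. Lemma~\ref{lem:truncate} with $K=e^{n(R-\eps)}$ now gives an operator $W$ with
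\[
  \norm{V_n-W}\le\ell e^{-nt\eps/2},\qquad
  \sum_b\frac{W_bW_b^\dagger}{s_b}\le\ell e^{n(R-\eps)}\iden ,
\]
where the $s_b$ are the eigenvalues of $\sigma^{\otimes n}$. Since $\gamma<t\eps/2$, the first bound is at most $e^{-\gamma n}/6$ for all large $n$. In particular, $\norm W\le2$.

For such $n$, consider a code with $\Delta:=1-\lambda_1-\lambda_2\ge e^{-\gamma n}$. Fix $i\ne j$ and put $Z:=(D_i-D_j)\otimes\iden$. Then $\norm Z\le1$, and \eqref{eq:code} gives $\Tr(\omega_iV_n^\dagger ZV_n)\ge\Delta$. Consequently,
\[
  \norm{W^\dagger ZW}\ge\norm{V_n^\dagger ZV_n}-(1+\norm W)\norm{V_n-W}\ge\Delta/2 .
\]
Lemma~\ref{lem:count}, with $\eta=\Delta/2$ and input dimension $d_A^n$, yields
\[
  \log(N/2)\le128\,\ell\log(4d_A^n)\,e^{n(R-\eps+2\gamma)} .
\]
The prefactor is polynomial in $n$, while $2\gamma<\eps$ and $R>0$. Thus $\log N\le e^{nR}$ for all $n$ beyond a threshold that depends only on $\cN$ and $R$.

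Fixed errors with $\lambda_1+\lambda_2<1$ satisfy $\Delta\ge e^{-\gamma n}$ for large $n$. Letting $R\downarrow C_E(\cN)$ proves the second inequality in \eqref{eq:main}. The first holds by definition.
\end{proof}

\subsection{Comparison with other converse proofs}\label{sec:comparison}

\paragraph{The approximation step.}
In \cite{Singh}, the AEP supplies a channel that is close to $\cN^{\otimes n}$ in diamond norm and whose Choi operator satisfies $J\le c\,\iden\otimes\sigma$, for some state $\sigma$ and $c\approx e^{nC_E}$. The proof of the AEP in \cite{FWTB} uses the post-selection technique \cite{CKR}, a comparison between two notions of smoothing, and the theory of the smooth max-information of states from \cite{BCR}.

Lemmas~\ref{lem:letter} and~\ref{lem:truncate} replace this whole chain. To see the correspondence, let $J$ be the Choi operator of $X\mapsto\Tr_E(WXW^\dagger)$, taken in a basis $\{\ket k\}$ of $A$. The vector $\sum_k\ket k\otimes(\sigma^{-1/2}\otimes\iden)W\ket k$ has the marginals
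\[
  (\iden\otimes\sigma^{-1/2})J(\iden\otimes\sigma^{-1/2})\ \text{ on }A\otimes B,
  \qquad
  \sum_bW_bW_b^\dagger/s_b\ \text{ on }E .
\]
These have the same nonzero eigenvalues, so the second bound in \eqref{eq:truncate} says exactly that $J\le\ell K\,\iden\otimes\sigma$. We thus obtain the required domination from the explicit formula \eqref{eq:W}. The resulting map need not preserve the trace, and the counting does not require it to.

Both lemmas have classical models. For a classical channel $P(b|a)$, the optimality condition for capacity bounds the mean of $\log(P(b|a)/s_b)$ for every input letter $a$, and this underlies the strong converse for transmission \cite[Sections 4.5 and 5.8]{Gallager}. Cutting off large values of this likelihood ratio is a standard step in resolvability \cite{HV}. If the environment records the pair $(a,b)$ and $\rho$ is diagonal, our ratio $z/(xs_b)$ is precisely $P(b|a)/s_b$.

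In the quantum setting, the gradient of $I$ appears in Blahut--Arimoto algorithms \cite{RISB}. Bennett et al.\ \cite{BDHSW} also discard atypical blocks of $V^{\otimes n}$, with the blocks defined by Schur--Weyl duality. Approximations of Stinespring isometries in operator norm are used in recent work on channel discrimination \cite{Gour,GJL,WY}. The strong converse for entanglement-assisted transmission in \cite{GW} handles entangled inputs through the multiplicativity of completely bounded norms. Here that role is played by taking tensor powers of \eqref{eq:letter}.

\paragraph{The counting step.}
The arguments of \cite{SinghWidth,Singh} pack the output states in trace distance, dominate the trace norm by a Euclidean norm, and apply Sudakov's inequality, which is usually derived from a Gaussian comparison theorem. Counting the tests leads to the dual problem, where adding up the measures of disjoint sets is enough. Two ingredients are common to both routes. One is the bound on Gaussian matrix series. The other is the choice of norm: $\sqrt{\Tr\sigma D^2}$ is dual to the Bures norm used in \cite[Lemma 3.2]{Singh}, and \eqref{eq:variance} is the variance estimate of that lemma, written in terms of slices.

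\section{Discussion}\label{sec:discussion}

We have derived the strong converse bound $C_{\ID}\le C_E$ for finite-dimensional channels from a first-order optimality condition, a truncation, and a Gaussian volume estimate. The consequences drawn in \cite{Singh} use the converse only through the statement \eqref{eq:main}, so they too no longer depend on the AEP. They include the equality $C_{\ID}=C_E$ for low-noise channels, the strict inequality for certain transpose-depolarizing channels, and an example of strict superadditivity of $C_{\ID}$.

We have made no attempt to optimize $\gamma$. We also do not claim that an exponential bound is beyond earlier methods: one could try to combine the argument of \cite{Singh} with exponentially accurate channel simulation \cite{LY}. The best exponent, and the value of $C_{\ID}$ for a general channel, are not determined here.

\end{document}
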